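# Dependent Dither for Single-Bit Estimation of Bandlimited Signals on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bounded signal of bandwidth $B$ on a graph with $N$ nodes can be estimated from one dithered bit per node with mean-squared error $O(B/N)$. The known analysis uses dither that is independent across nodes. We ask how much is gained if the dither keeps its marginals, and still ignores the signal, but is dependent across nodes. Take standard Gaussian marginals and noise level $\sigma\le1$. On every connected graph with node strengths at most $B/\sqrt N$, we construct a dither for which the low-pass filtered bits have average variance $O\big(\frac BN(\sigma+\frac{\log B}{\log N})\big)$. The existing recursive estimator inherits this error. The variance bound is sharp in the worst case: we give unweighted graphs on which no dither with these marginals improves its order. On those graphs, no choice of thresholds lets an affine decoder beat the order $\frac BN\frac{\log B}{\log N}$. A second bound, in terms of Laplacian eigenvalues, gives a polynomial gain on discrete tori at low noise, and its square-root dependence on the eigenvalues is optimal.**

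***Index Terms*—graph signal processing, quantization, dither, discrepancy**

## I. Introduction

Estimating a signal from the signs of noisy samples is a classical problem [1], [2]. Goyal and Kumar [3] studied it on graphs. They add white Gaussian dither, keep one bit per node, apply the ideal low-pass filter, and undo the resulting companding by a contraction. Their error is $O(B/N)$. This bound does not improve as the noise vanishes, because the dither alone can give the filtered bits an average variance of $B/(4N)$. However, the dither is chosen by the designer, and the decoder uses only its marginal distribution. We ask how much of this variance a better joint distribution can remove.

Structured dither is well known on lines and pixel grids [4], [5]. The closest general result is the correlated quantizer of Suresh et al. [6], which estimates a mean with reduced variance when the inputs are nearly equal. Our signals may fill the whole dynamic range. Noise shaping on graphs [7], [8] gives smaller errors, but each bit then depends on signal values at other nodes. For fixed $B$, our problem resembles the discrepancy of halfspaces [9], [10], whose bounds have dimension-dependent constants and give no gain once $B$ exceeds $\log N$.

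*Main contributions:* (i) For every connected graph we construct a dither whose variance is bounded in terms of the node strengths defined in [3]. For equal strengths, the part due to dither is $O(\frac BN\frac{\log B}{\log N})$, with no hidden dependence on $B$. (ii) We prove a matching lower bound on an explicit family of graphs, and extend it to all thresholds and all affine decoders. (iii) We give a bound in terms of Laplacian eigenvalues and show that its exponent $1/2$ cannot be increased.

The construction uses the Gram–Schmidt walk [11], [12] and D-optimal weights [13]. Repeated halving by balanced signs is a standard idea, used for integration in [14], [15]. The lower bounds use the polynomial designs of [16] and the Fourier method of [17].

*Outline:* Sec. II fixes notation, and Sec. III describes the model. The dither is designed in Sec. IV. Lower bounds are proved in Sec. V, and Sec. VI concludes.

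## II. Review of Graph Signals and Two Tools

Consider a connected undirected graph with nonnegative edge weights. Its Laplacian $\mathbf S$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $u_1,\dots,u_N$, with $u_1$ constant. Fix $B\ge2$. Let $V=\operatorname{span}(u_1,\dots,u_B)$, and let $P$ be the orthogonal projection onto $V$.

The *strength* of node $i$ is $\ell_i=P_{ii}=\sum_{j\le B}u_j(i)^2$. The strengths lie in $[0,1]$ and sum to $B$. Put $\mu=\max_i\ell_i$ and $\kappa=\mu N/B\ge1$. Let $\tau(D)$ be the sum of the $\min(D,N)$ largest strengths. Products and scalar functions of vectors act entrywise, and $\|\cdot\|$ is the Euclidean norm.

We use two published results.

**Gram–Schmidt walk** [12]. Let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\max_i\|x_i\|=1$, and put $v_i=(e_i,x_i)/\sqrt2\in\mathbb R^{n+d}$. There is a random $\epsilon\in\{\pm1\}^n$ with mean zero such that $\mathbb E\langle w,\sum_i\epsilon_iv_i\rangle^2\le\|w\|^2$ for every $w$.

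**Jackson's theorem** [18]. For $k\ge1$, every 1-Lipschitz function on $[-1,1]$ is uniformly within $\pi/(2k)$ of a polynomial of degree less than $k$.

## III. Signal and Sampling Model

The signal lies in $\mathcal B=\{g\in V:\|g\|_\infty\le1\}$. Node $i$ records
$$X_i=\mathbb 1(g_i+W_i+Z_i>0)-\tfrac12 .$$
The noises $W_i$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$. The *dither* $Z$ is independent of $W$. Its law may depend on the graph and on $B$, but not on $g$. It can be drawn before sampling, so the nodes need not communicate.

Except in Proposition 5(b), each $-Z_i$ has a prescribed distribution function $G$, which is $\Lambda$-Lipschitz. Put $F(t)=\mathbb E\,G(t+W_1)$. Then $\mathbb EX=F(g)-\frac12$, whatever the joint law of $Z$. The *Gaussian case* means that $G$ is the standard normal distribution function $\Phi$ and that $\sigma\le1$.

Let $Y=PX$. We study the average variance
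$$\mathcal V=\sup_{g\in\mathcal B}\frac1N\,\mathbb E\|Y-\mathbb EY\|^2 .$$
Independent dither gives $\mathcal V\le B/(4N)$, with equality for symmetric marginals (take $g=0$).

The quantity $\mathcal V$ controls the estimation error. If $\sigma=0$ and the marginals are uniform on $[-1,1]$, then $2Y$ is an unbiased estimate of $g$, with worst-case error $4\mathcal V$ per node. In the Gaussian case, the estimate $\hat g$ of [3] is the fixed point of
$$m\mapsto\operatorname{clip}\big\{\gamma Y+P\big(m-\gamma(F(m)-\tfrac12)\big)\big\},$$
where clip truncates each entry to $[-1,1]$. Take $\gamma=1/F'(0)$. This map contracts $[-1,1]^N$ with constant $1-\gamma F'(1)$, and it fixes $g$ when $Y$ is replaced by $\mathbb EY$. Hence $\|\hat g-g\|\le\|Y-\mathbb EY\|/F'(1)$, and
$$\frac1N\mathbb E\|\hat g-g\|^2\le\frac{\mathcal V}{F'(1)^2}\le21\,\mathcal V. \tag{1}$$

Given $Z$, the bits are independent. Therefore
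$$\mathbb E\|Y-\mathbb EY\|^2=\sum_i\ell_i\beta_i+\mathbb E\big\|P(\mathbb E[X\mid Z]-\mathbb EX)\big\|^2, \tag{2}$$
where
$$\beta_i=\mathbb E\operatorname{var}(X_i\mid Z)=\tfrac12\mathbb E|G(g_i+W_1)-G(g_i+W_2)|\le\Lambda\sigma/\sqrt\pi .$$
In the Gaussian case we also have $\beta_i\ge c\sigma$ for an absolute $c>0$, as is seen by restricting to $|W_1|,|W_2|\le\sigma$. Only the last term of (2) depends on the joint law of the dither.

## IV. Our Dither Design

We draw the binary digits of the thresholds one at a time. Each digit is balanced against a subspace that nearly contains the companded signals.

**Definition 1.** A subspace $H\subset\mathbb R^N$, with orthogonal projection $\Pi$, has *defect at most $\varepsilon$* if
$$\sum_{j\le B}\big\|(I-\Pi)\big(u_j\,\varphi(g)\big)\big\|^2\le\varepsilon^2B$$
for all $g\in\mathcal B$ and all 1-Lipschitz $\varphi:[-1,1]\to\mathbb R$.

**Proposition 1.** *Let $J$ be a finite set and $H_J\subset\mathbb R^J$ a subspace of dimension $d$. There are weights $\nu_i\in[0,1]$ with sum $d$, and a random $\epsilon\in\{\pm1\}^J$ distributed as $-\epsilon$, such that for all $y\in\mathbb R^J$ and $f\in H_J$,*
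$$\mathbb E\langle\epsilon,y\rangle^2\le6\|y-f\|^2+4\sum_i\nu_iy_i^2 .$$

*Proof.* If $d=0$, use independent signs. Otherwise let $h_i\in\mathbb R^d$ be the rows of a basis matrix of $H_J$. Among $\nu\ge0$ with sum $d$, maximize the determinant of $M=\sum_i\nu_ih_ih_i^{\mathsf T}$. Put $x_i=M^{-1/2}h_i$, so that $\sum_i\nu_ix_ix_i^{\mathsf T}=I$.

First-order optimality says that $\|x_i\|$ takes its largest value at every $i$ with $\nu_i>0$. Taking traces shows that this value is 1. Since $\nu_ix_ix_i^{\mathsf T}\preceq I$, it follows that $\nu_i\le1$.

Write $f_i=\langle a,x_i\rangle$, so that $\|a\|^2=\sum_i\nu_if_i^2$. Apply the Gram–Schmidt walk, and take $w=\sqrt2\,(y-f,a)$. Then $\langle w,v_i\rangle=y_i$, and
$$\mathbb E\langle\epsilon,y\rangle^2\le2\|y-f\|^2+2\sum_i\nu_if_i^2 .$$
Now use $f_i^2\le2y_i^2+2(y_i-f_i)^2$ and $\nu_i\le1$. Multiplying $\epsilon$ by an independent fair sign makes its law symmetric. ∎

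**Definition 2.** Fix $H$ and a depth $L\ge0$. For each node set $J$, fix a law and weights $\nu^J$ given by Proposition 1 for the restriction of $H$ to $J$. Extend $\nu^J$ by zero.

Let $J_{0,0}$ contain all nodes. In round $l=0,\dots,L-1$, draw signs independently for the cells $J_{l,b}$, $0\le b<2^l$, each from its own law. Nodes of $J_{l,b}$ with sign $+1$ form $J_{l+1,2b}$, and the others form $J_{l+1,2b+1}$. Finally, for $i\in J_{L,b}$, set
$$T_i=2^{-L}(b+\xi_i),\qquad Z_i=-G^{-1}(T_i),$$
where the $\xi_i$ are independent and uniform on $[0,1]$.

Every sign is fair given the earlier rounds. Thus each $T_i$ is uniform, and $Z$ has the prescribed marginals.

**Proposition 2.** *Let $H$ have dimension at most $D$ and defect at most $\varepsilon>0$. With $L=\max\{0,\lfloor\log_2\frac1{4\Lambda\varepsilon}\rfloor\}$, this dither satisfies*
$$\mathcal V\le\frac BN\Big(\frac{\Lambda\sigma}{\sqrt\pi}+4\Lambda\varepsilon\Big)+\frac{L\,\tau(D)}N .$$

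*Proof.* Fix $g\in\mathcal B$. The vector $\mathbb E[X\mid Z]+\frac12$ is the average of $\mathbb 1(T<G(g+w))$ over a *scalar* $w\sim\mathcal N(0,\sigma^2)$. By (2) and Jensen's inequality, it suffices to show that
$$\mathbb E\big\|P\big(\mathbb 1(T<p(g))-p(g)\big)\big\|^2\le4\Lambda\varepsilon B+L\tau(D) \tag{3}$$
for every $\Lambda$-Lipschitz $p:[-1,1]\to[0,1]$.

Let $M_l$ be the conditional mean of $\mathbb 1(T<p(g))$ given the first $l$ rounds. For $i\in J_{l,b}$, the entry $M_l(i)$ is $2^lp(g_i)-b$ truncated to $[0,1]$. Let $\theta(t)=\max\{0,\min(t,1-t)\}$ be the tent function. Comparing the two halves of the interval gives
$$M_{l+1}(i)-M_l(i)=\epsilon_i\,\theta\big(2^lp(g_i)-b\big),\qquad i\in J_{l,b}.$$
These martingale increments are orthogonal, so we bound them separately.

Fix $l$ and put $y_{j,b}=u_j\,\theta(2^lp(g)-b)$. Given the past, the cells contribute independent centered terms. Apply Proposition 1 in each cell, with $y$ and $f$ the restrictions of $y_{j,b}$ and $\Pi y_{j,b}$.

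By symmetry of the signs and induction, all cells of level $l$ have the same law. Hence $\Pr(i\in J_{l,b})=2^{-l}$, and $\bar\nu_i=\mathbb E\nu_i^{J_{l,b}}$ does not depend on $b$. Averaging over the past gives
$$\mathbb E\|P(M_{l+1}-M_l)\|^2\le6\cdot2^{-l}\sum_{j,b}\|(I-\Pi)y_{j,b}\|^2+4\sum_i\bar\nu_i\ell_i\sum_b\theta(2^lp(g_i)-b)^2 .$$

The shifted tents have disjoint interiors and height $\frac12$. Also $0\le\bar\nu_i\le1$ and $\sum_i\bar\nu_i\le D$. The second term is therefore at most $\tau(D)$.

For the first term, take independent fair signs $\eta_b$. The function $\varphi_\eta(t)=\sum_b\eta_b\theta(2^lp(t)-b)$ is $2^l\Lambda$-Lipschitz. Definition 1 gives
$$\sum_{j,b}\|(I-\Pi)y_{j,b}\|^2=\mathbb E_\eta\sum_j\|(I-\Pi)(u_j\varphi_\eta(g))\|^2\le4^l\Lambda^2\varepsilon^2B .$$

After $L$ rounds, the $T_i$ are conditionally independent. The indicator at node $i$ then has conditional variance at most $\frac14$. This variance vanishes unless $p(g_i)$ is interior to the interval of that node, which has probability at most $2^{-L}$. The left side of (3) is thus at most
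$$6(2^L-1)\Lambda^2\varepsilon^2B+L\tau(D)+2^{-L}B/4 .$$
By the choice of $L$, the first term is at most $\frac32\Lambda\varepsilon B$ and the last is at most $2\Lambda\varepsilon B$. ∎

We now choose $H$ in two ways. Write $\log_2^+=\max(0,\log_2)$.

**Proposition 3.** *(a) On every connected graph there is a dither with*
$$\mathcal V\le C_\Lambda\frac BN\Big(\sigma+\frac{\log B}{\log(B/\mu)}\Big),$$
*where $C_\Lambda$ depends only on $\Lambda$. If $\mu\le B/\sqrt N$, the last fraction is at most $2\log B/\log N$.*

*(b) If $B\le D<N$ and $\varepsilon\ge2\sqrt{\kappa\lambda_B/\lambda_{D+1}}$, there is a dither with*
$$\mathcal V\le\frac BN\Big(\Lambda\sigma+4\Lambda\varepsilon+\frac{\kappa D}N\log_2^+\frac1{\Lambda\varepsilon}\Big).$$

*Proof.* (a) Put $x=\log(B/\mu)/\log B\ge1$. If $x<4$, independent dither suffices. Otherwise let $k=\lfloor x/2\rfloor$, and let $H$ be spanned by all products of $k$ vectors from $V$. Its dimension is at most $B^k$.

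Since $V$ contains the constants, $H$ contains $u_j\,q(g)$ for every polynomial $q$ of degree less than $k$. By Jackson's theorem, its defect is at most $\pi/(2k)\le2\pi/x$. Moreover,
$$\tau(B^k)\le\mu B^{x/2}=B^{1-x/2}\le2^{-x/2}B,\qquad L\le\log_2^+(x/\Lambda).$$
Proposition 2 gives the claim.

(b) Take $H=\operatorname{span}(u_1,\dots,u_D)$, so that $\lambda_{D+1}\|(I-\Pi)f\|^2\le f^{\mathsf T}\mathbf Sf$ for all $f$. As $V\subset H$, we may assume $\varphi(0)=0$, and then $|\varphi|\le1$. Along an edge $\{i,i'\}$, the vector $f_j=u_j\varphi(g)$ satisfies
$$(f_j(i)-f_j(i'))^2\le2(u_j(i)-u_j(i'))^2+2u_j(i')^2(g_i-g_{i'})^2 .$$
Summing over the weighted edges and over $j\le B$,
$$\sum_jf_j^{\mathsf T}\mathbf Sf_j\le2B\lambda_B+2\mu\,g^{\mathsf T}\mathbf Sg\le4\kappa B\lambda_B .$$
Thus the defect is at most $\varepsilon$. Apply Proposition 2 with $\tau(D)\le\mu D$. ∎

As an example, take the discrete torus $(\mathbb Z/n)^d$ with its real Fourier basis. Here $\kappa\le2$, and $\lambda_j$ is of order $j^{2/d}/n^2$ for $j\ge2$, with constants depending on $d$. Let $K=N/B\ge2$ and $D=\lfloor BK^{d/(d+1)}\rfloor$. In the Gaussian case, (1) and part (b) bound the error per node of the estimator of [3] by
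$$C_d\big(\sigma K^{-1}+K^{-1-1/(d+1)}\log K\big).$$
The same conclusion holds on any graph with bounded $\kappa$ and this eigenvalue growth.

## V. Limits of Dither Design

Let $k\ge2$, let $r=4k$, and let $q\ge r^2$ be prime. The graph $\mathcal G_{k,q}$ has as nodes the $N=q^k$ polynomials over $\mathbb F_q$ of degree less than $k$. Distinct nodes $x,x'$ are adjacent if $x(j)=x'(j)$ for some $j\in\{1,\dots,r\}$.

Let $m_{j,c}$ be the indicator vector of $\{x:x(j)=c\}$, and set $B=1+r(q-1)$. Since $q\le B\le q^{3/2}$,
$$\tfrac23k\le\log N/\log B\le k .$$

**Proposition 4.** *The graph $\mathcal G_{k,q}$ is connected, $\lambda_B<\lambda_{B+1}$, and $V$ is spanned by the $m_{j,c}$. All strengths equal $B/N$, and $\sum_{j,c}m_{j,c}m_{j,c}^{\mathsf T}\succeq(N/q)P$.*

*Proof.* Let $\zeta(x)$ count the zeros of $x$ in $\{1,\dots,r\}$. The graph is a Cayley graph, so each additive character $\chi$ is an eigenvector. Its Laplacian eigenvalue is $N(\alpha(1)-\alpha(\chi))$, where $\alpha(\chi)=\mathbb E_x[\mathbb 1(\zeta\ge1)\chi]$ for uniform $x$.

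Values of $x$ at two points are independent and uniform. Since $0\le\zeta-\mathbb 1(\zeta\ge1)\le\binom\zeta2$,
$$|\alpha(\chi)-\mathbb E_x[\zeta\chi]|\le\tbinom r2q^{-2}<\tfrac1{2q}.$$
Now $\mathbb E_x[\zeta\chi]$ equals $r/q$ for the trivial character. It equals $1/q$ for the $r(q-1)$ characters $e^{2\pi\mathrm i\,c\,x(j)/q}$ with $c\ne0$, and it vanishes for all others. These three classes therefore have strictly increasing eigenvalues.

The first two classes span the same space as the $m_{j,c}$. Characters have constant modulus, so the strengths are equal. Finally, $\sum_cm_{j,c}m_{j,c}^{\mathsf T}$ is $N/q$ times the projection onto functions of $x(j)$. These projections commute, so their sum dominates $P$. ∎

**Proposition 5.** *The following hold on $\mathcal G_{k,q}$.*

*(a) In the Gaussian case, every dither satisfies $\mathcal V\ge c\,\frac BN(\sigma+\frac1k)$, with an absolute constant $c>0$.*

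*(b) Let $\sigma\ge0$, and let $Z$ have any law, possibly deterministic. Every decoder $\hat g=AX+b$, where $A$ and $b$ may depend on $Z$, satisfies*
$$\sup_{g\in\mathcal B}\frac1N\mathbb E\|\hat g-g\|^2\ge\frac B{256\,kN}.$$

*Proof.* Let $s$ be uniform on $[-\frac12,\frac12]$, let the $h_{j,c}$ be independent fair signs, and put $\delta=1/(4r)$. We average over the random signal
$$g=s\mathbf 1+\delta\sum_{j,c}h_{j,c}m_{j,c}\in\mathcal B .$$
For fixed $(s,Z,W)$, expand in the Walsh basis of products of the signs $h$. Let $Q$ be the projection onto degrees at least $k$.

The value $g_x$ involves only the $r$ signs $h_{j,x(j)}$. Two distinct nodes share at most $k-1$ of these. Hence *the $Q$-parts of functions of $g_x$ and of $g_{x'}$ are orthogonal when $x\ne x'$.*

Next consider one node. The function $f=2X_x$ is a symmetric monotone threshold function of its $r$ signs. Let $n(h)$ count the signs whose reversal changes $f$. The operator multiplying each Walsh coefficient $\hat f(J)$ by $|J|$ sends $f$ to $nf$. Thus
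$$\mathbb E_hn=\sum_J|J|\hat f(J)^2,\qquad \mathbb E_hn^2=\sum_J|J|^2\hat f(J)^2 .$$
A cube edge on which $f$ changes joins points with $t$ and $t+1$ positive signs, for some $t$. Its endpoints have $n=r-t$ and $n=t+1$. Summing over such edges gives $\mathbb E_hn^2=\frac{r+1}2\mathbb E_hn$. Consequently
$$r^2\,\mathbb E_h(Qf)^2\ge\sum_J|J|(|J|-k)\hat f(J)^2\ge\frac r4\,\mathbb E_hn .$$
Let $\iota_x$ be the probability that reversing a given one of its $r$ signs changes $X_x$. Averaging over $(s,Z,W)$, and using monotonicity for the second relation, we get
$$\mathbb E(QX_x)^2\ge\iota_x/16,\qquad\mathbb E[h_{j,c}X_x]=\tfrac12\iota_x\,m_{j,c}(x). \tag{4}$$
Also $\iota_x\le2\delta$, because the density of $s$ is at most 1.

(a) Averaging $X_x$ over $(Z,W)$ gives $F(g_x)-\frac12$. By this and the orthogonality above,
$$N\mathcal V\ge\sum_x\ell_x\,\mathbb E\big(Q(X_x-F(g_x))\big)^2=\sum_x\ell_x\big[\mathbb E(QX_x)^2-\mathbb E(QF(g_x))^2\big].$$
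On $[-1,1]$ we have $F'(1)\le F'\le F'(0)$. The lower bound gives $\iota_x\ge2\delta F'(1)$. The upper bound shows that the Walsh coefficients of $F(g_x)$, squared and weighted by their degree, sum to at most $r\delta^2F'(0)^2$. Hence $\mathbb E(QF(g_x))^2\le4\delta^2F'(0)^2$.

Now $F'(0)^2/F'(1)\le\sqrt{e/(2\pi)}<\frac23$ and $\delta\le\frac1{32}$. Each bracket is therefore at least $\delta F'(1)/24=F'(1)/(384k)$. Separately, (2) gives $N\mathcal V\ge c\sigma B$. The two bounds prove (a).

(b) Condition on $Z$, and define $\iota_x$ conditionally. Put $\tilde A=\frac12A\operatorname{diag}(\iota)$ and $\eta=\|\tilde AP\|_F$.

The signal has no Walsh part of degree at least $k$. By orthogonality and (4), that part of $\hat g-g$ has energy at least
$$\frac1{16}\sum_x\iota_x\|Ae_x\|^2\ge\frac{\|\tilde A\|_F^2}{8\delta}\ge\frac{\eta^2}{8\delta}.$$
By Jensen's inequality over $(s,W)$, (4), and Proposition 4, the part of degree one has energy at least
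$$\sum_{j,c}\|(\tilde A-\delta I)m_{j,c}\|^2\ge\frac Nq\|(\tilde A-\delta I)P\|_F^2\ge\frac Nq(\delta\sqrt B-\eta)^2 .$$
Since $N/q\ge q\ge1/(8\delta)$, the two energies sum to at least
$$\frac1{8\delta}\cdot\frac{\delta^2B}2=\frac B{256k}.$$
This holds for every $Z$, so it holds after averaging over $Z$. Some signal attains at least the average error. ∎

Together with Proposition 3(a), this determines two optimal errors on $\mathcal G_{k,q}$ up to absolute constants. In the Gaussian case, the least $\mathcal V$ has order $\frac BN(\sigma+\frac{\log B}{\log N})$. For $\sigma=0$, the least error over all thresholds and all affine decoders has order $\frac BN\frac{\log B}{\log N}$, and the plain low-pass decoder $2Y$ attains it.

It remains to test the square root in Proposition 3(b).

**Proposition 6.** *On the torus $(\mathbb Z/n)^d$, take $B=2d+1$, $\sigma=0$ and $G=\Phi$. For $n\ge n_0(d)$, every dither satisfies $\mathcal V\ge c_d/(nN)$.*

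*Proof.* Constants in this proof depend only on $d$. The bandlimited signals are $g_x=s+\langle a,y_x\rangle$, where
$$y_x=\big(\cos(2\pi x_j/n),\ \sin(2\pi x_j/n)\big)_{j\le d}\in\mathbb R^{2d}.$$
We have $\|y_x-y_{x'}\|\ge4|x-x'|/n$, with $|\cdot|$ the Euclidean distance on the torus.

Draw $a$ from a fixed smooth density supported in $\|a\|\le1/(2\sqrt d)$. Then $g\in\mathcal B$ for $|s|\le\frac12$. Put $t_x=-Z_x-\langle a,y_x\rangle$ and
$$\Delta(s)=\sum_x\big[\mathbb 1(s>t_x)-\Phi(s+\langle a,y_x\rangle)\big].$$
Projecting onto $u_1$ shows that $\mathbb E\int_{-1/2}^{1/2}\Delta^2\,ds\le N^2\mathcal V$.

Fix a smooth real $\psi\not\equiv0$ supported in $(-\frac12,\frac12)$. Differentiate $\psi\Delta$ and take Fourier transforms in $s$:
$$\mathrm i\omega\,\widehat{\psi\Delta}=\widehat{\psi'\Delta}+\Gamma(\omega)-R(\omega),\qquad\Gamma(\omega)=\sum_x\psi(t_x)e^{-\mathrm i\omega t_x}.$$
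Here $R$ is the transform of the smooth function $\psi(s)\sum_x\Phi'(s+\langle a,y_x\rangle)$. Thus $|R(\omega)|\le CN\omega^{-d}\le C$ for $\omega\ge n$. Plancherel's identity gives
$$\int_n^\infty\mathbb E|\Gamma(\omega)|^2\,\omega^{-2}d\omega\le CN^2\mathcal V+C/n. \tag{5}$$

The diagonal terms of $\mathbb E|\Gamma|^2$ sum to at least $c_0N$, since each $t_x$ has density at least $\Phi'(1)$ on the support of $\psi$. For $x\ne x'$, fix $Z$ and integrate by parts $d+1$ times in $a$. The corresponding term has modulus at most $C(\omega|x-x'|/n)^{-d-1}$, uniformly in $Z$. The off-diagonal terms therefore sum to at most $CN(n/\omega)^{d+1}$.

Hence $\mathbb E|\Gamma|^2\ge c_0N/2$ for $\omega\ge C'n$. The left side of (5) is at least $cN/n$, and the claim follows for large $n$. ∎

For $d\ge3$, take $D=n^{d-2}$ on this torus. Then $\kappa=1$, $D/N=n^{-2}$, and $\lambda_B/\lambda_{D+1}$ has order $n^{-2+4/d}$. Suppose Proposition 3(b) held with some exponent above $1/2$ on this ratio. For large fixed $d$ it would give $N\mathcal V=o(1/n)$, contradicting Proposition 6. The exponent $1/2$ is therefore optimal.

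## VI. Conclusions

Dependent dither improves single-bit estimation on graphs without changing the quantizer or the decoder. Over graphs with equal node strengths, the guaranteed reduction of the dither variance is a factor of order $\log N/\log B$, and no larger order can be guaranteed. Rapid growth of the Laplacian eigenvalues allows a polynomial reduction.

The upper bounds hold for each signal, in expectation over the dither and noise. The lower bounds cover the variance of the filtered bits and affine decoders, but not general nonlinear decoders. We have not determined the exact rate on a torus of fixed dimension.

## References

[1] E. Masry, "The reconstruction of analog signals from the sign of their noisy samples," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[2] A. Kumar and V. M. Prabhakaran, "Estimation of bandlimited signals from the signs of noisy samples," *ICASSP*, 2013.

[3] M. Goyal and A. Kumar, "Estimation of bandlimited signals on graphs from single bit recordings of noisy samples," *EUSIPCO*, 2018.

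[4] Z. Cvetković and I. Daubechies, "Single-bit oversampled A/D conversion with exponential accuracy in the bit-rate," *Data Compression Conf.*, 2000.

[5] T. Mitsa and K. J. Parker, "Digital halftoning technique using a blue-noise mask," *J. Opt. Soc. Amer. A*, vol. 9, 1992.

[6] A. T. Suresh, Z. Sun, J. H. Ro, and F. Yu, "Correlated quantization for distributed mean estimation and optimization," *ICML*, 2022.

[7] F. Krahmer, H. Lyu, R. Saab, J. Qian, A. Veselovska, and R. Wang, "Low-bit quantization of bandlimited graph signals via iterative methods," arXiv:2601.18782, 2026.

[8] J. Maly and A. Veselovska, "Reliable one-bit quantization of bandlimited graph data via single-shot noise shaping," arXiv:2602.08669, 2026.

[9] R. Alexander, "Geometric methods in the study of irregularities of distribution," *Combinatorica*, vol. 10, 1990.

[10] J. Matoušek, "Tight upper bounds for the discrepancy of half-spaces," *Discrete Comput. Geom.*, vol. 13, 1995.

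[11] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: a cure for the Banaszczyk blues," *STOC*, 2018.

[12] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang, "Balancing covariates in randomized experiments with the Gram–Schmidt Walk design," *J. Amer. Statist. Assoc.*, vol. 119, 2024; arXiv:1911.03071.

[13] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[14] R. Dwivedi and L. Mackey, "Kernel thinning," *J. Mach. Learn. Res.*, vol. 25, 2024.

[15] N. Bansal and H. Jiang, "Quasi-Monte Carlo beyond Hardy–Krause," *SODA*, 2025.

[16] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

[17] J. Beck and W. W. L. Chen, *Irregularities of Distribution*. Cambridge Univ. Press, 1987.

[18] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966.
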